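\documentclass[onecolumn,aps,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Long-Lived Clustering with Logarithmically Many Agents in the Three-Group Evolutionary Minority Game at Small Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The intermittency theory of the three-group evolutionary minority game places the onset of clustering at $N_c\sim d^2$ agents, where $d\ll0$ is the wealth threshold. For uniform redrawing of strategies, we prove that intermittency can sustain clustering with far fewer agents when the reward-to-fine ratio $R$ is small. Let $d$ be an integer and $R<1/(|d|+1)$. Start all agents at zero wealth, with both extreme groups and their difference of order $N$. Then $N\ge C\log|d|$ agents lock into a square wave for a time exponential in $N$, with high probability, and the time-averaged cautious fraction tends to $8/21$ as $|d|\to\infty$. For $R<1/32$, suitable thresholds and prepared initial states, order $(1+R|d|)^2\log T$ agents sustain clustering for $T$ rounds. Conversely, at fixed $0<R<1$, a large population with average initial wealth at most $|d|$ needs at least order $|d|^{1/3}$ agents to lock onto any sequence of outcomes. These results concern finite times, not the limit of infinite time.
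\end{abstract}

\maketitle

\section{Introduction}

When adaptive agents compete for a scarce resource, each of them responds to an environment that the others create. Agent-based models let us ask which behaviors survive in such a setting, and how the answer depends on the size of the population.

The Minority Game of Challet and Zhang \cite{challet} is the standard model of this kind. In its evolutionary version (EMG), an agent replaces its strategy when its wealth falls below a threshold $d<0$. Johnson and coworkers observed that the population segregates into opposing extreme groups \cite{johnson}. Hod and Nakar found that it can instead cluster around cautious behavior when the reward-to-fine ratio $R$ is below one \cite{hod}. Chen, Wang, and Yuan explained the transition as a competition between market impact and market inefficiency, and obtained the critical size $N_c\sim d^2/(1-R)^2$ \cite{chen1}. For the game with three groups they then showed that intermittent strategy switching lowers the estimate to $N_c\sim d^2$ \cite{chen2}. They also argued that intermittency can lower it no further, because only about $N/|d|$ agents can switch in one round \cite{chen1}.

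In this paper we ask how far the intermittency correction can go. For $R<1/(|d|+1)$ and integer $d$, we show that a finite fraction of all agents can switch in a single round, and that these bursts regenerate themselves. Starting from zero wealth and unequal extreme groups, order $\log|d|$ agents are then enough for clustering over a time exponential in $N$ (Theorem~\ref{thm1}). For larger $R$, still below $1/32$, and for suitable thresholds and initial states, the same mechanism works with order $(R|d|)^2$ agents, up to a logarithm (Theorem~\ref{thm2}). We also prove that at fixed $R>0$, locking of any kind needs a power of $|d|$ (Theorem~\ref{thm3}). The examples lie outside the range $0.6\le R\le0.975$ simulated in Ref.~\cite{chen2} and do not contradict those data.

The closest earlier work is that of Nakar and Hod \cite{nakar}. They observed oscillations of the winning probability in the original EMG, which grow as $R$ decreases. They explained clustering by comparing the life span of a coin-tossing agent with that of an agent who wins every second round, including at $R=0$. We use the same comparison of life spans. In their toy model the oscillation is imposed. Here we prove that the population produces it, with a period of order $|d|$, and we determine how many agents suffice.

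\section{Phenomenology of the Three-Group Game}

There is an odd number $N$ of agents. In each round an agent either follows the common basic strategy (action $+1$) or opposes it (action $-1$). Payoffs depend only on which action is in the majority, so the recorded history plays no further role. Group 1 always plays $+1$, group 0 always plays $-1$, and the cautious group m tosses fair coins. The group sizes are $N_1$, $N_0$, and $N_m$.

Let $A_t$ be the sum of the actions in round $t$. Agents whose action has the sign of $A_t$ lose $1$, and the others gain $R$, where $0\le R<1$. An agent whose wealth is below $d$ after round $t$ \emph{switches at time $t$}. Its wealth is reset to zero, and it draws a new group uniformly from the three. Reference~\cite{chen2} does not spell out the redrawing rule; ours is the three-group form of the random redistribution in Ref.~\cite{chen1}. We call the period between two switches a \emph{life}.

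Let $f_T$ be the average of $N_m/N$ over the first $T$ rounds. Clustering means that $f_T$ exceeds $1/3$. The prediction of Ref.~\cite{chen2} is that clustering requires more than
\begin{equation}
N_c\sim\frac{(zd)^2}{(1-R)^2},\qquad
z=\frac{1-e^{-\lambda}-\lambda e^{-\lambda|d|}}{1-e^{-\lambda|d|}-\lambda|d|e^{-\lambda|d|}},\qquad
\lambda=\frac{2(1-R)}{1+R^2},
\label{pred}
\end{equation}
agents. For $R<1/32$ and large $|d|$ this gives $z\approx0.86$, so that $N_c\sim d^2$ with a coefficient of order one.

\section{Description of the Game Driven by a Prescribed Sequence}

Fix a sequence $\sigma_1,\sigma_2,\dots\in\{\pm1\}$. We say that the game \emph{follows $\sigma$ up to $T$} if $\sigma_tA_t>0$ for all $t\le T$. In the \emph{driven game}, an agent loses in round $t$ exactly when its action is $\sigma_t$, whatever the others do. Driven agents with independent initial states remain independent.

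Give each agent its own stream of coins and group draws, and use the same streams in the real and the driven game. By induction on $t$, if either game follows $\sigma$ up to $T$, then the two coincide up to $T$. All expectations below refer to the driven game. Put
\[
m_t=\sigma_t\,\E A_t,\qquad \beta_t=\E(\text{number of switches at time }t).
\]

We use Hoeffding's inequality \cite{hoeffding}. A sum of $j$ independent variables, each confined to an interval of length $\ell$, exceeds its mean by $x$ or more with probability at most $e^{-2x^2/(j\ell^2)}$. If all $m_t$ are positive, it gives
\begin{equation}
\Prob(\text{the game follows $\sigma$ up to $T$})\ \ge\ 1-\sum_{t\le T}e^{-m_t^2/(2N)}.
\label{lock}
\end{equation}

In the driven game a cautious agent wins or loses by independent fair coins. The length $L$ of a cautious life therefore has a law that does not depend on $\sigma$. Its final wealth lies in $[d-1,d)$, so Wald's identity gives
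\begin{equation}
\frac{2|d|}{1-R}<\E L\le\frac{2(|d|+1)}{1-R}.
\label{wald}
\end{equation}

We now take $\sigma$ to be a square wave. Fix integers $r\ge32$ and $k\ge1$, and put $n=kr$. Run $j$ consists of the rounds $(j-1)r+1,\dots,jr$, and $\sigma=+1$ in odd runs and $-1$ in even runs. Let $\varphi(s)\in\{1,\dots,r\}$ be the position of time $s$ within its run. These definitions extend to $s\le0$. Assume that
\begin{equation}
n-1-R(n-r)\le|d|<n(1-R).
\label{window}
\end{equation}
This implies $Rr<1$. From (\ref{wald}) we get $2n-2<\E L<2n+3$. A life longer than $u$ rounds has wealth at least $d$ after $u$ rounds, so Hoeffding's inequality gives
\begin{equation}
\Prob(L>u)\le e^{-u/32}\qquad(u\ge3n).
\label{tail}
\end{equation}

Under (\ref{window}), every extreme life ends exactly at its $n$th loss. Indeed, at that loss the agent has won at most $n$ rounds, so its wealth is at most $Rn-n<d$. Now suppose it has lost $l\le n-1$ rounds, with $(i-1)r<l\le ir$. It has then passed through at least $i-1$ complete winning runs. For $i=k$ its wealth is at least $R(n-r)-(n-1)\ge d$. For $i<k$ its wealth is at least $Rr(k-2)-(k-1)r$, which exceeds the preceding bound by $r-1-Rr>0$.

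A life that starts at time $s$ is therefore of one of three equally likely kinds.
\begin{itemize}
\item A \emph{late} life plays $\sigma_s$ and ends at $s+2n$.
\item An \emph{early} life plays $-\sigma_s$ and ends at $s+2n-\varphi(s)$, which is the end of a run.
\item A \emph{cautious} life ends at $s+L$.
\end{itemize}
All early lives that start in the same run end in the same round. This is the source of the bursts.

Next we compute $m_t$. Cautious agents contribute nothing to $\E A_t$. The early and late lives that start at $s$ cancel in $\E A_t$ unless $s+2n-\varphi(s)<t\le s+2n$. This inequality says that $s\ge t-2n$ and that $s$ lies in the run containing $t-2n$. In that case the surviving late life plays $\sigma_s=\sigma_t$. Let $s^*$ be the last round of that run. For $t>2n$ we obtain
\begin{equation}
m_t=\frac13\sum_{s=t-2n}^{s^*}\beta_s\ \ge\ \frac13\,\beta_{s^*}.
\label{margin}
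\end{equation}
Thus the burst at the end of a run protects the whole of the corresponding run $2n$ rounds later.

Finally we compute the cautious fraction. Cut the history of one agent at the ends of its early lives. The resulting \emph{cycles} begin and end at run ends. They are independent and identically distributed, up to exchanging groups 0 and 1. A cycle contains one early life, and on average one late life and one cautious life. The number $J$ of cautious lives satisfies $\Prob(J=j)=2^{-j-1}$ for $j\ge0$.

Late lives do not change the position within a run. The early life therefore starts at position $\Phi=\varphi(L_1+\dots+L_J)$, where the $L_i$ are independent copies of $L$. The mean cycle length $\E Y$ and the long-run cautious fraction $f$ of the driven game are
\begin{equation}
\E Y=\E L+4n-\E\Phi\le7n,\qquad f=\frac{\E L}{\E L+4n-\E\Phi}.
\label{fraction}
\end{equation}

\section{Synchronized Switching and Clustering at Small Reward}

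We first start all agents at zero wealth. Let $d\le-31$ be an integer, put $n=|d|+1$, and take $k=1$, $r=n$. Condition (\ref{window}) then reads $R<1/n$. By symmetry we may suppose that initially $N_1>N_0$. In this section $N_0$, $N_1$, $N_m$ denote the initial sizes, and we put
\[
h=\min(N_0,\;N_1-N_0).
\]

The initial members of group 1 switch at time $n$, and those of group 0 at time $2n$. The early and late lives that start at positive times cancel in $\E A_t$ for $t\le2n$. Hence $m_t=N_1-N_0$ in run 1 and $m_t=N_0$ in run 2.

Let $M_j$ be the sum of $\beta_s$ over run $j$. One third of the lives started in run $j$ are early and end at time $(j+1)n$. Therefore
\begin{equation}
M_{j+1}\ge\beta_{(j+1)n}\ge M_j/3 .
\label{recur}
\end{equation}
Since $M_1\ge\beta_n\ge N_1\ge2h$, Eqs.~(\ref{margin}) and (\ref{recur}) give $m_t\ge N_1/27\ge h/14$ in runs 3, 4, and 5.

For the later runs we need a bound that does not decay. Suppose an agent does not switch during the rounds $u+1,\dots,u+3n$. Its current life is then cautious. Every life lasts at least $n$ rounds, so the agent starts at most one life in each block of $n$ consecutive times. Summing over the blocks up to time $u$ and using (\ref{tail}), the probability of this event is at most
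\[
\sum_{i\ge0}\Prob\bigl(L>(3+i)n\bigr)\le\sum_{i\ge0}e^{-3-i}<\frac12 .
\]
Hence $M_j+M_{j+1}+M_{j+2}\ge N/2$ for all $j\ge1$. By (\ref{recur}) the left side is at most $13M_{j+2}$. It follows that
\begin{equation}
\beta_{jn}\ge N/78\quad(j\ge4),\qquad m_t\ge N/234\quad(t>5n).
\label{burst}
\end{equation}
Together with (\ref{lock}), these bounds control the probability that the real game follows the wave.

It remains to evaluate $f_T$. The stretch of an agent's history before its first cycle has mean length $O(n)$. Also $\E Y\ge n$, and $\E Y^2=O(n^2)$ by (\ref{tail}). By Lorden's inequality \cite{lorden}, sums of independent copies of $Y$ overshoot any level by at most $\E Y^2/\E Y$ on average. By Wald's identity, the cautious time minus $f$ times the total time has mean zero over the cycles up to the one that reaches $T$. Hence
\[
\E f_T=f+O(n/T).
\]

To find the limit of $f$, let $\tau_l$ be the time of the $l$th loss in a sequence of fair rounds. It is a sum of $l$ independent geometric variables with mean $2$ and variance $2$. Since $R<1/n$, we have $\tau_n\le L\le\tau_{n+2}$ whenever $\tau_{n+2}\le3n$, an event whose probability tends to one. So $(L-2n)/\sqrt{2n}$ tends to a standard normal variable as $n\to\infty$, uniformly in $R$.

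For fixed $j\ge1$, the sum $L_1+\dots+L_j$ is therefore within $o(n)$ of the run end $2nj$, and falls on either side with probability tending to $1/2$. Given $J=j$, the ratio $\Phi/n$ is accordingly close to $1$ or to $0$, with equal limiting probabilities. Given $J=0$, which has probability $1/2$, we have $\Phi=n$. Thus $\E\Phi/n\to3/4$, and (\ref{fraction}) gives
\[
f\longrightarrow\frac{2}{6-3/4}=\frac{8}{21}.
\]
In the driven game $f_T$ is an average of $N$ independent variables in $[0,1]$. One more application of Hoeffding's inequality completes the proof of our main result.

\begin{theorem}\label{thm1}
There is an absolute constant $c>0$ with the following property. Let $d\le-31$ be an integer, $n=|d|+1$, and $0\le R<1/n$. Start all agents at zero wealth, with $h=\min(N_0,N_1-N_0)>0$. For every $T$, the game follows the square wave with runs of length $n$ up to $T$, except with probability at most
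\[
\varepsilon=5n\,e^{-ch^2/N}+Te^{-cN}.
\]
Moreover, for each $\eta>0$ there is $n_\eta$ such that, if $n\ge n_\eta$ and $T\ge n_\eta n$, then in the real game
\[
\Prob\bigl(|f_T-\tfrac{8}{21}|>\eta\bigr)\le\varepsilon+2e^{-\eta^2N/2}.
\]
\end{theorem}

For example, let $h\ge\theta N$ with $\theta>0$ fixed, and let $N\ge C\log|d|$ with $C$ large in terms of $\theta$. Take $T=\lfloor e^{cN/2}\rfloor$. Then $f_T\to8/21$ in probability as $|d|\to\infty$, although $N$ may be exponentially smaller than the prediction (\ref{pred}). The estimate of $N/|d|$ switches per round fails here by a factor of order $|d|$, as (\ref{burst}) shows.

The same conclusion holds whenever $h\ge C\sqrt{N\log|d|}$ with $C$ a large absolute constant. For $N\gg\log|d|$ this condition, or its mirror image, covers all but a vanishing fraction of the initial compositions $(N_0,N_m,N_1)$.

The logarithm cannot be removed from the locking statement. If $N_m>N_1-N_0$, each of the first $n$ driven rounds independently has the wrong majority with probability at least $2^{-N}$. The wave then survives its first run with probability at most $\exp(-n2^{-N})$.

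We now allow any $k\ge1$, and hence larger rewards, at the price of preparing the initial state. Cycle lengths are multiples of $r$, so the driven agent has a stationary version on the lattice of run ends. To construct it, choose a cycle with probability biased by its length, place time $0$ at the start of a uniformly chosen run of that cycle, and add independent cycles before and after it. The law of this process is invariant under a shift by $r$ combined with the exchange of groups 0 and 1. Draw the initial groups and wealths of the $N$ agents independently from its state at time $0$.

Then $m_t$ is periodic in $t$. A given agent completes a cycle at a given run end with probability $r/\E Y\ge1/(7k)$. By (\ref{margin}),
\[
m_t\ge\frac{N}{21k}\qquad\text{for all }t.
\]
When $T$ is a multiple of $r$, we have $\E f_T=f$. Using $\E\Phi\ge r/2$, $\E L>2n-2$, and $r\ge32$, we find
\[
f-\frac13=\frac{2\E L-4n+\E\Phi}{3\,\E Y}\ge\frac{r/2-4}{21n}\ge\frac1{56k}.
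\]
Equation (\ref{lock}) and Hoeffding's inequality for $f_T$ now give the following.

\begin{theorem}\label{thm2}
There is an absolute constant $c>0$ with the following property. Let $r\ge32$, $k\ge1$, and $n=kr$, and let $R\ge0$ and $d$ satisfy (\ref{window}). Start from the initial distribution just described, and let $T$ be a multiple of $r$. With probability at least $1-(T+1)e^{-cN/k^2}$, the game follows the square wave with runs of length $r$ up to $T$, and
\[
f_T\ge\frac13+\frac1{112k}.
\]
\end{theorem}

For any $0<R<1/32$ we may take $r=\lceil1/R\rceil-1$. Then $k=O(1+R|d|)$ for every threshold in the windows (\ref{window}), so order $(1+R|d|)^2\log T$ agents suffice.

Integer thresholds are included: take $k$ odd, $R=1/(2r)$, and $|d|=kr-(k+1)/2$. Choosing $k$ of order $|d|^{\gamma/2}$ gives clustering with order $|d|^{\gamma}\log T$ agents, for any $0<\gamma<2$. Every exponent below that of (\ref{pred}) is therefore attained, up to the logarithm.

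\section{Lower Bound on the Number of Agents at Fixed Reward}

The examples need a small $R$ because wins must not spread out the wealths of the agents who join a winning group. We now show that at fixed $R$ no other sequence, periodic or not, can be locked in by logarithmically many agents. The idea is that a locked game must place half of its extreme switches at the ends of runs, whereas cautious lives scatter the switching times too widely for this.

Fix $0<R<1$ and write $D=|d|$. All constants in this section depend only on $R$. Take any initial state with average wealth at most $D$, and any sequence $\sigma$. A run now means a maximal block on which $\sigma$ is constant. Suppose that the game follows $\sigma$ up to $T=\lceil C_1D\rceil$ with probability greater than $2/3$, where $C_1$ is chosen below. We may assume that $N$ and $D$ are large.

\emph{The number of switches.} In the real game, the payoffs of one round sum to at most $-(1-R)N/2$. A switch restores at most $D+1\le2D$, and the total wealth stays at or above $-ND$. The first $u$ rounds therefore contain at least
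\[
N\left[\frac{(1-R)u}{4D}-1\right]
\]
switches. For $u\le T$ the same holds in the driven game with probability greater than $2/3$. On the other hand, a life started at zero wealth lasts more than $D$ rounds. So an agent switches at most $u/D+1$ times in $u$ rounds.

Put $u_0=\lceil8D/(1-R)\rceil$. By these two bounds, the expected number of agents who have switched by time $u_0$ is at least $c_1N$. Call $\{t:u_0<t<T\}$ the \emph{window}, and let $BN$ be the sum of $\beta_t$ over it. The same bounds show that, for $C_1$ large enough,
\[
216\le B\le T/D+1 .
\]

\emph{The mean imbalance.} Let $u_0<t\le T$. An agent is cautious in round $t$ if it has switched by time $u_0$ and its first $\lfloor T/D\rfloor+1$ draws are all cautious. These two events are independent. The variance of an agent's action is at least the probability that it is cautious. Hence the variance $V$ of $A_t$ is at least $c_2N$.

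The Berry--Esseen theorem \cite{feller} says that the distribution function of a standardized sum of independent centered variables $X_i$ differs from the normal one by at most $6V^{-3/2}\sum\E|X_i|^3$. Here this error is at most $12/\sqrt V$. Since $\Prob(\sigma_tA_t>0)>2/3$, it follows for large $N$ that
\begin{equation}
m_t\ge\sqrt V/4\ge c_3\sqrt N\qquad(u_0<t\le T).
\label{clt}
\end{equation}

\emph{Switches at the ends of runs.} Let $S_0$ be the set of times $t$ in the window with $\sigma_{t+1}\ne\sigma_t$, and put $K=|S_0|$. Let $e_t$ be the expected number of extreme lives that end at $t$. Let $E$ be the sum of $e_t$ over the window, and $E_0$ its sum over $S_0$.

Of the two extreme groups, only the one that plays $\sigma_t$ can lose members at time $t$. The new draws are symmetric, so $\E A_{t+1}=\E A_t-\sigma_te_t$. Consequently
\[
m_{t+1}-m_t=\begin{cases}-e_t,&t\notin S_0,\\ e_t-2m_t,&t\in S_0.\end{cases}
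\]
Summing over the window and using $0\le m_t\le N$ gives
\begin{equation}
2E_0\ge E-N+2\sum_{t\in S_0}m_t .
\label{half}
\end{equation}

This has two consequences. First, $E_0\le E\le BN$, so (\ref{clt}) and (\ref{half}) imply
\begin{equation}
K\le C_2\sqrt N .
\label{runs}
\end{equation}
Second, two thirds of the lives started in the window are extreme on average, and at most one life per agent is unfinished. Thus $E\ge(2B/3-1)N$, and
\begin{equation}
E_0\ge(B/3-1)N .
\label{lower}
\end{equation}

\emph{The effect of cautious lives.} We bound $E_0$ from above. For a set $S$ of times, let $P(S)$ be the set of times in the window from which an extreme life, of either group, would end in $S$. Put $S_1=P(S_0)$ and $S_2=P(S_1)$.

An extreme life that ends at $t$ plays $\sigma_t$. Let $X(s)$ be the cumulative payoff of that action through round $s$. If the life starts at $s$, then $X(t)-X(s)\in[d-1,d)$. Within a run, $X$ is monotone with steps of size at least $R$, so at most $1+1/R$ times $s$ in that run qualify. The window meets at most $K+1$ runs. Therefore $|P(S)|\le(K+1)(1+1/R)|S|$, and
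\begin{equation}
|S_1|+|S_2|\le2(1+1/R)^2(K+1)^3 .
\label{pre}
\end{equation}

A cautious life can have length $u$ only if $u>D$ and its wealth after $u-1$ rounds lies in $[d,d+1)$. This determines the number of its wins, so $\Prob(L=u)\le(u-1)^{-1/2}\le(D-1)^{-1/2}$. Among the cautious lives started in the window, the expected number that end at any given time is thus at most $BN/\sqrt D$.

Number each agent's lives $0,1,2,\dots$, beginning with the one in progress in round $u_0+1$. An extreme life with number $i$ that ends in $S_0$ falls into one of three classes.
\begin{enumerate}
\item We have $i\le2$. There are at most $3N$ such lives.
\item We have $i\ge3$, and lives $i-2$, $i-1$, $i$ are all extreme. These three draws are independent of the event that life $i-2$ starts in the window. The expected number of such lives is at most $(2/3)^3BN$.
\item We have $i\ge3$, and either life $i-1$ is cautious and ends in $S_1$, or life $i-1$ is extreme and life $i-2$ is cautious and ends in $S_2$. The expected number of such lives is at most $(|S_1|+|S_2|)BN/\sqrt D$.
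\end{enumerate}
Comparing the total with (\ref{lower}), and using $B\ge216$, we get
\[
\frac{(|S_1|+|S_2|)B}{\sqrt D}\ \ge\ \Bigl(\frac13-\frac8{27}\Bigr)B-4\ \ge\ \frac B{54}.
\]
By (\ref{pre}) and (\ref{runs}), this gives $\sqrt D\le C_3N^{3/2}$. We have proved the following bound.

\begin{theorem}\label{thm3}
For each $0<R<1$ there are $c,C>0$ with the following property. Let $C\le N\le c|d|^{1/3}$, and start from any state with average wealth at most $|d|$. Then, for every sequence $\sigma$, the game follows $\sigma$ up to $\lceil C|d|\rceil$ with probability at most $2/3$.
\end{theorem}

\section{Conclusion}

We have shown that at small reward, intermittency can reduce the number of agents needed for long-lived clustering from order $d^2$ to order $\log|d|$. The agents who join an extreme group while it is winning have nearly equal wealth, so they all switch in the same round. Their replacements fix the outcomes of a later run, and the pattern repeats. Hence no criterion of the form (\ref{pred}) holds for all $R$ and all initial compositions on time scales up to $e^{cN}$. At fixed $R>0$, locking requires a power of $|d|$.

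Three questions remain open. We have not determined the distribution reached as time tends to infinity at fixed $N$, so our results do not refute (\ref{pred}) as a statement about that limit. Theorem~\ref{thm1} does not cover a typical uniformly random start, whose imbalance of order $\sqrt N$ is too small by a factor $\sqrt{\log|d|}$. Finally, Theorem~\ref{thm3} excludes locking rather than all clustering, and we do not know whether its exponent $1/3$ can be raised to $2$.

\begin{thebibliography}{99}

\bibitem{challet} D. Challet and Y.-C. Zhang, Physica A {\bf 246}, 407 (1997).

\bibitem{johnson} N. F. Johnson, P. M. Hui, R. Jonson, and T. S. Lo, Phys. Rev. Lett. {\bf 82}, 3360 (1999).

\bibitem{hod} S. Hod and E. Nakar, Phys. Rev. Lett. {\bf 88}, 238702 (2002).

\bibitem{chen1} K. Chen, B.-H. Wang, and B. Yuan, ``Theory of Phase Transition in the Evolutionary Minority Game'', arXiv:cond-mat/0305673; see also Phys. Rev. E {\bf 69}, 025102(R) (2004).

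\bibitem{chen2} K. Chen, B.-H. Wang, and B. Yuan, ``Theory of the Three-Group Evolutionary Minority Game'', arXiv:cond-mat/0402303.

\bibitem{nakar} E. Nakar and S. Hod, ``Temporal oscillations and phase transitions in the evolutionary minority game'', arXiv:cond-mat/0206056.

\bibitem{hoeffding} W. Hoeffding, J. Amer. Statist. Assoc. {\bf 58}, 13 (1963).

\bibitem{lorden} G. Lorden, Ann. Math. Statist. {\bf 41}, 520 (1970).

\bibitem{feller} W. Feller, {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. (Wiley, New York, 1971), Sec. XVI.5.

\end{thebibliography}
\end{document}
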